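# Vector-Valued Phase Transitions: A Loss without Spurious Minima for Densely Sampled Smooth Closed Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Losses that fit an implicit surface to unoriented points are non-convex, and their outcome depends on the initialization. We show that for the PHASE loss of Lipman (2021) this can be cured by giving the implicit function a bounded number of output channels. Consider a dense, nearly noise-free sample of a smooth closed hypersurface. Square the reconstruction term, round the tip of the potential, and scale the parameters suitably. Then every second-order critical point of the vector-valued loss is a global minimizer. It is a constant unit vector times a scalar function whose zero set is isotopic to the true surface. The number of channels is independent of the shape, its topology, the sample size and the interface width. A quantitative version applies to gradient descent on the last layer of a network with sufficiently rich features. For a fixed shape and interface width, and sufficiently fine, well-separated, noise-free samples, we determine the exact number of channels: three suffice, two can fail, and one always fails. In this regime the three-channel loss with the original potential and a large weight on the original reconstruction term has all its local minimizers close to the correct signed density.

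## 1. Introduction

An *implicit neural representation* (INR) describes a surface as the zero set of a network $u:\mathbb R^d\to\mathbb R$. If the input is a point cloud without normals, training must also decide which regions are inside. The data do not distinguish $u$ from $-u$, so the usual losses are non-convex. In practice the decision is steered by initializing the network to represent a sphere (Atzmon & Lipman, 2020), and a wrong decision appears as a missing or extraneous sheet.

Lipman (2021) proposed the PHASE loss
$$\int_\Omega \epsilon|\nabla u|^2+(1-|u|)^2+\frac{\lambda}{n}\sum_{i=1}^n|\ell_{x_i}u|,$$
where $\ell_xu$ is the mean of $u$ over the ball $B(x,r)$. He studied its minimizers through $\Gamma$-convergence. Such an analysis does not say whether optimization finds them.

The goal of this paper is to understand the whole landscape. Our starting point is that the formula above still makes sense for $u:\Omega\to\mathbb R^k$. The two wells become a sphere, and a region with the wrong sign can rotate continuously to the right one. For a network, only the last layer changes.

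For dense samples of smooth closed hypersurfaces, and under the parameter conditions of Section 3, we prove the following.

*(i) No spurious minima.* With a squared reconstruction term, a rounded potential, and $k$ above a constant, all second-order critical points are global minimizers.

*(ii) Exact relaxation.* These points are exactly the functions $eu_*$, where $|e|=1$ and $u_*$ minimizes the scalar loss. The zero set of $u_*$ has the correct topology, and a log transform of $u_*$ approximates the signed distance.

*(iii) Arbitrary initialization.* For the same loss, gradient descent over fixed, sufficiently rich features reaches a nearly optimal point from almost every start.

*(iv) Three channels.* For a fixed shape and $\epsilon$, and sufficiently fine noise-free nets, the least $k$ that works for all shapes is three. The original potential and reconstruction term satisfy an approximate version of the three-channel result.

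## 2. Preliminaries

### 2.1 Surfaces and samples

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be an open box. Let $\Sigma\subset\Omega$ be a smooth compact embedded hypersurface without boundary, possibly disconnected. Denote the components of $\Omega\setminus\Sigma$ by $D_1,\dots,D_N$. Let $\chi=\pm1$ be the function that equals $1$ near $\partial\Omega$ and changes sign across $\Sigma$. The signed distance is $t=\chi\operatorname{dist}(\cdot,\Sigma)$, and $\mathbf n=\nabla t$.

If $\Sigma$ has *reach* at least $R$, the normal coordinates $(y,t)\mapsto y+t\mathbf n(y)$ are valid for $|t|<R$. The curvatures are then at most $1/R$, and $|\mathbf n(y)\cdot(y'-y)|\le|y'-y|^2/(2R)$ on $\Sigma$ (Federer, 1959).

An *$h$-net* is a subset of $\Sigma$ with mutual distances at least $h$ that comes within $h$ of every point of $\Sigma$. Balls are closed. Translating a ball gives
$$|\ell_x\psi-\ell_y\psi|^2\le C|x-y|^2r^{-d}\int_{B(y,2r)}|\nabla\psi|^2\qquad(|x-y|\le r).\tag{1}$$

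### 2.2 Quadratic forms and critical points

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product. A quadratic form and its bilinear form share a symbol, and are summed over the components of vector-valued functions. Elliptic estimates at $\partial\Omega$ follow from interior ones by even reflection. We often use Picone's identity,
$$|\nabla\psi|^2=w^2|\nabla(\psi/w)|^2+\nabla w\cdot\nabla(\psi^2/w)\qquad(w\neq0).$$

Local minimizers are understood in $H^1(\Omega;\mathbb R^k)$. A local minimizer is *spurious* if it is not global. For a loss $\mathcal F$, let $\beta(u)\ge0$ be the least number such that $D^2\mathcal F(u)[v,v]\ge-\beta(u)\|v\|^2$ for all $v$. A *second-order critical point* has $D\mathcal F(u)=0$ and $\beta(u)=0$.

## 3. Method

For $0\le\tau<1$ put $|u|_\tau=\sqrt{|u|^2+\tau^2}$. We study
$$\mathcal F(u)=\int_\Omega\epsilon|\nabla u|^2+(1-|u|_\tau)^2+\frac\lambda n\sum_{i=1}^n|\ell_{x_i}u|^p,\qquad u\in H^1(\Omega;\mathbb R^k),$$
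with $p\in\{1,2\}$. The PHASE loss is the case $k=1$, $\tau=0$, $p=1$. Global minimizers exist by the direct method. Define
$$\mathcal A(\psi)=\int_\Omega\epsilon|\nabla\psi|^2+\psi^2,\qquad \mathcal D(\psi)=\frac\lambda n\sum_i(\ell_{x_i}\psi)^2,\qquad Q=\mathcal A+\mathcal D .$$

For $p=2$ we have $\mathcal F(u)=Q(u)-2\int|u|_\tau+(1+\tau^2)|\Omega|$. If also $\tau>0$, set $S_u(\psi)=Q(\psi)-\int\psi^2/|u|_\tau$. Then
$$\tfrac12D\mathcal F(u)[v]=S_u(u,v),\qquad \tfrac12D^2\mathcal F(u)[v,v]=S_u(v)+\int\frac{(u\cdot v)^2}{|u|_\tau^3}.\tag{2}$$
If $u$ is critical, then for every $v$, with any number of channels,
$$\mathcal F(v)-\mathcal F(u)=S_u(v)+\int\frac{(|v|_\tau-|u|_\tau)^2}{|u|_\tau}.\tag{3}$$

### 3.1 A landscape without spurious minima

We describe the data by the measure $\mu(B)=\frac{\lambda}{n\sqrt\epsilon}\#\{i:x_i\in B\}$.

**Theorem 1.** *Let $p=2$, $0<\tau<1$ and $b=\sqrt{1-\tau^2}$. There are $\rho,\Lambda>0$ depending only on $d,\tau$, and for each $\Lambda'$ there are $\eta,C,k_0>0$ depending only on $d,\tau,\Lambda'$, with the following property. Let $r=\rho\sqrt\epsilon$ and assume:*

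- *(A1) The reach of $\Sigma$ and $\operatorname{dist}(\Sigma,\partial\Omega)$ are at least $R$, and $\sqrt\epsilon\le\eta R$.*
- *(A2) Every $x_i$ is within distance $\nu\le\eta\sqrt\epsilon$ of $\Sigma$.*
- *(A3) For some $0<h\le\eta\sqrt\epsilon$ and all $y\in\Sigma$, we have $\mu(B(y,h))\ge\Lambda h^{d-1}$ and $\mu(B(y,\sqrt\epsilon))\le\Lambda'\epsilon^{(d-1)/2}$.*

*Then there is a scalar function $u_*\in C^1(\overline\Omega)$ such that:*

*(i) For every $k\geq1$, the global minimizers of $\mathcal F$ are the functions $eu_*$ with $|e|=1$. Moreover,*
$$\min_{|e|=1}\|u-eu_*\|^2\le C\epsilon^{-1}(\operatorname{diam}\Omega)^2\,(\mathcal F(u)-\min\mathcal F).$$

*(ii) For $k\ge k_0$ and every $u\in H^1(\Omega;\mathbb R^k)$,*
$$\mathcal F(u)-\min\mathcal F\le D\mathcal F(u)[u]+2|\Omega|\,\beta(u).\tag{4}$$
*In particular, every second-order critical point is a global minimizer.*

*(iii) The zero set of $u_*$ is a graph $\{y+\gamma(y)\mathbf n(y):y\in\Sigma\}$ with $|\gamma|+\sqrt\epsilon|\nabla\gamma|\le C(\epsilon/R+\nu)$. It is therefore isotopic to $\Sigma$. Throughout $\Omega$,*
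$$\Big|-\tfrac{\sqrt\epsilon}{b}\operatorname{sign}(u_*)\log\big(1-|u_*|/b\big)-t\Big|\le C\sqrt\epsilon\log\big(2+|t|/\sqrt\epsilon\big).$$

An $h$-net satisfies (A3) with $h=\eta\sqrt\epsilon$, $\lambda=\Lambda nh^{d-1}\sqrt\epsilon$ and $\Lambda'=C_d\Lambda$. Thus $O(|\Sigma|/R^{d-1})$ points suffice, and $k_0$ depends only on $d$ and $\tau$.

For independent uniform samples on a fixed $\Sigma$, Chernoff's bound gives (A3) with high probability when $\lambda\asymp\sqrt\epsilon\asymp(\log n/n)^{1/(d-1)}$, with suitable constants. Every second-order critical point then has Hausdorff error $O((\log n/n)^{2/(d-1)})$. This is the minimax rate under a reach bound (Kim & Zhou, 2015).

**Intuition and proof idea.** Near a flat piece of surface, the ball averages vanish on odd functions of $t$ and penalize even ones. The only cheap way to vary $u_*$ is therefore to multiply it by a slowly varying function that is continuous across $\Sigma$. We make this precise by showing that every $\psi$ splits as $au_*+z$ with
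$$S_{u_*}(\psi)\gtrsim\epsilon\|\nabla a\|^2+\mathcal A(z).$$
This comparison is local, so neither the spectral gap nor the topology enters.

Now write a vector-valued $u$ as $au_*+z$. There are $k-1$ directions orthogonal to $a(x)$. Each contributes negative curvature of the size of the excess loss. Following these directions as $a(x)$ turns costs a constant times the excess loss in total, independently of $k$. For large $k$ the gain wins. The proof is in Section 6.

### 3.2 Training

Inequality (4) holds at every function, so it can be applied to networks. Let $u=\sum_jc_j\varphi_j$, where $c_j\in\mathbb R^k$ are the last-layer weights. We assume finitely many linearly independent features $\varphi_j\in H^1\cap L^\infty$.

Let $\Pi$ be the $Q$-orthogonal projection onto their span. Their *resolution* $\varrho$ is the least number such that $\|\psi-\Pi\psi\|^2\le\varrho^2Q(\psi)$ for all $\psi\in H^1$. By Rellich's theorem, $\varrho\to0$ along any increasing family of spans with dense union.

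**Corollary 1.** *Assume the hypotheses of Theorem 1 and $k\ge k_0$. Every second-order critical point with respect to the weights $c_j$ satisfies*
$$\mathcal F(u)-\min\mathcal F\le8\varrho|\Omega|/\tau^2 .$$
*Gradient descent on these weights, with a sufficiently small constant step, converges to such a point from Lebesgue-almost every initialization.*

*Proof.* We have $D\mathcal F(u)[u]=0$. By (2), $\frac12D^2\mathcal F(u)[v,v]=Q(v)-\int v^\top Bv$ for a matrix field $0\le B\le I/\tau$. This is nonnegative at $\Pi v$, and $Q(\Pi v)\le Q(v)$. Hence
$$\tfrac12D^2\mathcal F(u)[v,v]\ge\max\Big\{-\tfrac{2\varrho}\tau Q(v),\ Q(v)-\tfrac1\tau\|v\|^2\Big\}\ge-\tfrac{2\varrho}{\tau^2}\|v\|^2 .$$
Now apply (4).

As a function of the weights, $\mathcal F$ is real analytic and coercive, and has a Lipschitz gradient. For such functions, small-step gradient descent converges to a critical point (Absil et al., 2005). The initializations whose limit has a negative Hessian eigenvalue form a null set (Lee et al., 2019). ∎

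The first assertion also covers any local minimum of a fully trained network, with $\varrho$ the resolution of its learned features. We do not prove that training makes $\varrho$ small.

### 3.3 Three channels

Lipman's reconstruction experiments keep $\epsilon$ fixed and average over neighborhoods much smaller than $\sqrt\epsilon$. In this regime we can count the channels exactly. Let $U$ solve
$$-\epsilon\Delta U+U=1\ \text{ in }\Omega\setminus\Sigma,\qquad U=0\ \text{ on }\Sigma,$$
with Neumann conditions on $\partial\Omega$. Then $\chi U$ is the ideal PHASE density: it solves $-\epsilon\Delta u+u=\operatorname{sign}u$ off its zero set, and that set is $\Sigma$.

**Theorem 2.** *Fix $\Omega$, $\Sigma$, $\epsilon>0$, $k\ge3$ and $\alpha>0$. For every sufficiently large $M$ there are $\eta,C_M>0$ with the following property. Let the sample be an $h$-net, $r=Mh\le\eta$ and $0\le\tau\le\eta$. Let either $p=2$ and $\lambda\ge1/h$, or $p=1$ and $\lambda\ge C_Mr^{-d/2}$.*

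*(i) Every local minimizer satisfies $\|u-e\chi U\|\le\alpha$ for some unit vector $e$.*

*(ii) If also $r^2\le\eta\tau^{d+1}$, every local minimizer is global. There is a scalar $u_*$ such that, for any number of channels, the global minimizers are the functions $eu_*$ with $|e|=1$.*

Part (i) includes the unmodified formula, $\tau=0$ and $p=1$.

Some rounding is needed for the conclusion $u=eu_*$. Let $\tau=0$ and $p=2$, and suppose a local minimizer has this form with $u_*$ changing sign. Its equation has a bounded right-hand side, so $u_*$ is Lipschitz and $\int1/|u_*|=\infty$. Adding a small constant vector of length $s$ orthogonal to $e$ changes the loss by $s^2Q(1)-2\int(|u_*|_s-|u_*|)<0$, a contradiction.

**Theorem 3.** *Let the sample and parameters be as in Theorem 2(ii), with $M$ sufficiently large and then $\eta$ sufficiently small.*

*(i) For $k=1$ and every $\Sigma$ and $\epsilon$, there are at least $2^N-2\ge2$ spurious local minimizers.*

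*(ii) For $k=2$ there is a spurious local minimizer if $\Sigma$ bounds a round solid torus (an annulus when $d=2$) and $\epsilon$ is fixed and sufficiently small.*

**Intuition and proof idea.** Lipman chose his potential to obtain distance functions. It has a second property: $(1-|u|)^2=\min_{|s|=1}|u-s|^2$. Eliminating $u$ turns training into the maximization of $\langle s,Ks\rangle$ over unit vector fields, where $K$ is the inverse of $Q$.

As $r\to0$, $K$ tends to a Green operator whose kernel is positive within each $D_j$. With three channels, this forces $s$ to be nearly constant on each $D_j$. The next term of $K$ has order $r$ and is negative across $\Sigma$. It makes neighboring constants opposite. The proofs are in Sections 7 and 8.

## 4. Previous work

**Reconstruction from unoriented points.** Atzmon & Lipman (2020) introduced the geometric initialization to reach signed solutions. Gropp et al. (2020) analyzed gradient descent on the eikonal loss for linear models. Later work adds regularizers (Ben-Shabat et al., 2022), a phase field for the medial axis (Weidemaier et al., 2026), or separate fields for distance and sign (Kong et al., 2026). We know of no earlier theorem that excludes spurious minima of an INR loss for curved surfaces of arbitrary topology.

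Kolluri et al. (2004) and Alliez et al. (2007) relax the choice of sign to an eigenvalue problem. Delaunay methods have long had topological guarantees (Amenta & Bern, 1999), and they attain the minimax rate (Aamari & Levrard, 2018). Our contribution is to obtain such guarantees at every second-order critical point of a training loss.

**Low-rank relaxations.** Replacing signs by vectors is the method of Burer & Monteiro (2003). The optimality of rank-deficient second-order critical points is standard there (Journée et al., 2010). Noiseless synchronization on a connected graph has no spurious minima for $k\ge3$ (Markdahl et al., 2018; McRae & Boumal, 2024). Step 1 of Section 7.3 is a continuum form of that argument. The averaging over projected constant vectors, which we also use in Section 6.4, goes back to work on harmonic maps (Leung, 1982).

In our problem no relative signs are observed, and the sign of the coupling has to be derived from the ball averages. Existing results for couplings of mixed sign require noise that is small relative to a spectral gap (McRae & Boumal, 2024), or $k$ larger than a condition number (Rakoto Endor & Waldspurger, 2024; McRae, 2025). Here the gap tends to zero with $\epsilon$. Theorem 1 replaces it by a comparison with the Dirichlet energy.

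**Phase transitions.** Factoring out a reference solution follows Lassoued & Mironescu (1999). Theorem 3 uses the local-minimizer method of Kohn & Sternberg (1989) and winding states as in Rubinstein & Sternberg (1996). The log transform is that of Lipman (2021), based on Varadhan (1967).

## 5. Conclusions

For densely sampled smooth closed surfaces, a bounded number of output channels removes the spurious minima of the rounded, squared PHASE loss without changing its optimal surface. In the fine-net limit for a fixed shape and $\epsilon$, the number is three.

We have not computed $k_0$, and we do not know whether three channels suffice uniformly in $\epsilon$. The results assume exact integrals, and do not cover outliers, large holes, or Lipman's auxiliary gradient losses. We report no experiments. Incomplete scans are the natural next case, since there the vector field can turn around the rim of a hole.

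# Supplementary material

## 6. The uniform landscape: proof of Theorem 1

Rescale lengths by $\sqrt\epsilon$ and divide the loss by $\epsilon^{d/2}$. The statement is invariant under this change. So we may assume $\epsilon=1$, $r=\rho$, $R\ge1/\eta$, $h,\nu\le\eta$ and $\mathcal D(\psi)=\int(\ell_x\psi)^2d\mu(x)$.

Constants depend only on $d,\tau,\Lambda'$, and never on $k$. The symbol $o(1)$ denotes quantities that tend to zero uniformly as $\eta\to0$. Let $T=\{|t|<1\}$. Integration along normal segments gives
$$\|a\|^2\le C\|\nabla a\|^2+C\int_{|t|>1/2}a^2.\tag{5}$$

### 6.1 The flat problem

Let $\phi'=1-|\phi|_\tau$ with $\phi(0)=0$. The function $\phi$ is odd and increasing, and tends exponentially to $\pm b$. It solves $\phi''=V\phi$, where $V=1-1/|\phi|_\tau>-1/\tau$. On $H^1(-1,1)$ define
$$\mathfrak s(\psi)=\int_{-1}^1(\psi'^2+V\psi^2)-\frac{\phi'(1)}{\phi(1)}\big(\psi(1)^2+\psi(-1)^2\big).$$
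Choose $\xi_0\ge\max(4,\tau^{-1/2})$ so that $\mathfrak s(\psi)+\xi_0^2\|\psi\|^2\ge\frac12\|\psi\|_{H^1}^2$. Set $\rho=1/\xi_0$.

**Lemma 1.** *There are $\Lambda_0,c>0$, depending only on $d,\tau$, such that*
$$\|\nabla_yz\|^2+\int\mathfrak s(z(y,\cdot))\,dy+\Lambda_0\int(\ell_{(y,0)}z)^2dy\ge c\|z\|_{H^1}^2$$
*for every $z\in H^1(\mathbb R^{d-1}\times(-1,1))$ satisfying*
$$\int_{-1}^1z(y,t)\phi(t)\,dt=0\quad\text{for almost every }y.\tag{6}$$

*Proof.* Take the Fourier transform in $y$, and treat real and imaginary parts separately. At frequency $\xi$ the form is
$$|\xi|^2\|\psi\|^2+\mathfrak s(\psi)+\Lambda_0\langle\kappa_\xi,\psi\rangle^2,\qquad \kappa_\xi(t)=\frac1{|B_\rho|}\int_{|y|^2<\rho^2-t^2}\cos(\xi\cdot y)\,dy,$$
with $\psi\perp\phi$. The choice of $\xi_0$ settles the range $|\xi|\ge\xi_0$. For $|\xi|\le\xi_0$, the kernel $\kappa_\xi$ is even, positive on $(-\rho,\rho)$, and zero elsewhere.

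We claim that in this range $\mathfrak s(\psi)>0$ for every nonzero $\psi$ orthogonal to $\phi$ and $\kappa_\xi$. Odd and even parts decouple.

- If $\psi$ is odd, Picone's identity gives $\mathfrak s(\psi)=\int\phi^2((\psi/\phi)')^2$. This vanishes only on multiples of $\phi$.
- If $\psi$ is even, it vanishes at points $\pm t_0$ with $0<t_0<\rho$. The contribution of $(-t_0,t_0)$ is positive definite, because $(\pi/2t_0)^2>1/\tau$. The remaining contribution is $2\int_{t_0}^1\phi^2((\psi/\phi)')^2$, which is positive definite because $\psi(t_0)=0$.

This proves the claim.

If the lemma failed, there would be $|\xi_j|\le\xi_0$ and $\psi_j\perp\phi$ with $\|\psi_j\|_{H^1}=1$ and $\mathfrak s(\psi_j)+j\langle\kappa_{\xi_j},\psi_j\rangle^2\le1/j$. Along a subsequence, $\xi_j\to\xi$, and $\psi_j\to\psi$ weakly in $H^1$ and uniformly. Then $\psi\perp\phi,\kappa_\xi$ and $\mathfrak s(\psi)\le0$, so $\psi=0$. This forces $\mathfrak s(\psi_j)\to1$, a contradiction. ∎

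### 6.2 Comparison with the Dirichlet energy

Let $\bar u=\phi(t)$ for $|t|\le R/4$ and $\bar u=b\chi$ for $|t|\ge R/2$. In between, interpolate with a smooth cutoff in $t/R$.

**Lemma 2.** *For a suitable $\Lambda$ and small $\eta$, the following holds. Let $\|w-\bar u\|_{C^1}\le\sqrt\eta$, and suppose $S_w(w,\cdot)=\langle g,\cdot\rangle$ with $g\in L^\infty$. Then every $\psi\in H^1(\Omega)$ can be written as $aw+z$, with $a,z\in H^1(\Omega)$ and*
$$c\big(\|\nabla a\|^2+\|z\|_{H^1}^2\big)\le S_w(\psi)+C\|g\|_\infty\|\psi\|^2.\tag{7}$$
*If $g=0$, then also*
$$S_w(aw)\le C\|\nabla a\|^2\qquad\text{for all }a\in H^1(\Omega).\tag{8}$$

*Proof.* The decomposition below is linear and bounded on $H^1$, so we may work with Lipschitz functions. Note that $|w|\ge c$ where $|t|\ge1/2$. Also, $B(x,2\rho)\subset T$ for every sample $x$.

*Step 1: reduction to the tube.* Let $\partial_n$ be the outer normal derivative on $\partial T$, and put
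$$S_T(\psi)=\int_T\Big(|\nabla\psi|^2+\big(1-\tfrac1{|w|_\tau}\big)\psi^2\Big)-\int_{\partial T}\frac{\partial_nw}{w}\psi^2+\mathcal D(\psi).$$
Integration by parts gives $S_T(w,\psi)=\int_Tg\psi$. Picone's identity gives
$$S_w(\psi)=S_T(\psi)+\int_{\Omega\setminus T}\Big(w^2|\nabla(\psi/w)|^2+\frac gw\psi^2\Big).\tag{9}$$

In Steps 1–3 all norms are over $T$. Define
$$a(y)=\frac{\int_{-1}^1\psi\phi\,dt}{\int_{-1}^1w\phi\,dt},\qquad z=\psi-aw .$$
Then $z$ satisfies (6), and $\|a\|+\|z\|\le C\|\psi\|$. Expanding the square gives
$$\begin{aligned}S_T(\psi)={}&\int_Tw^2|\nabla a|^2+S_T(z)+2\int_T\nabla a\cdot(w\nabla z-z\nabla w)\\&+\int\mathcal C_x\,d\mu+\int_Tg\,(a^2w+2az),\end{aligned}\tag{10}$$
where
$$\mathcal C_x=\ell_x(aw)^2-\ell_x(w)\ell_x(a^2w)+2\ell_x(aw)\ell_x(z)-2\ell_x(w)\ell_x(az).$$
The quantity $\mathcal C_x$ does not change when a constant is added to $a$.

*Step 2: $S_T(z)\ge c\|z\|_{H^1}^2$.* Average (1) over $x\in B(y,h)$ with respect to $\mu$, and integrate over $y\in\Sigma$. By (A3),
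$$\int_\Sigma(\ell_yz)^2dy\le\frac{C_d}\Lambda\mathcal D(z)+Ch^2\|\nabla z\|^2 .$$
Fix $\Lambda=C_d\Lambda_0$. Let $S'$ be the form obtained from $S_T$ by replacing $w$ with $\phi(t)$, and $\mathcal D(z)$ with $\Lambda_0\int_\Sigma(\ell_yz)^2$. Then $S_T(z)\ge S'(z)-o(1)\|z\|_{H^1}^2$.

Take a partition $\sum\zeta_j(y)^2=1$ on $\Sigma$, with supports of diameter at most $L$ and $\sum|\nabla\zeta_j|^2\le C/L^2$. Each $\zeta_jz$ satisfies (6). Moreover,
$$\sum_j|\ell_y(\zeta_jz)-\zeta_j(y)\ell_yz|^2\le CL^{-2}\ell_y(z^2).$$
It follows that $\sum_jS'(\zeta_jz)=S'(z)+O(1/L)\|z\|^2$.

For fixed $L$, each patch is a graph over a tangent plane. The resulting normal coordinates are $o(1)$-close in $C^1$ to a rigid motion. They change the metric, the measures and the balls (in symmetric difference) by $o(1)$. Lemma 1 therefore gives $S'(\zeta_jz)\ge(c-o(1))\|\zeta_jz\|_{H^1}^2$. Sum over $j$, choosing first $L$ large and then $\eta$ small.

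*Step 3: the mixed terms.* The third term of (10) vanishes if we replace $w$ by $\phi(t)$ and use the product metric on $\Sigma\times(-1,1)$. Indeed, $\nabla a\perp\nabla\phi$, and $\int\phi\nabla_yz\,dt=0$ by (6). So this term is $o(1)\|\nabla a\|\|z\|_{H^1}$.

The reflection $t\mapsto-t$ preserves $a$ and reverses $\phi$. It has Jacobian $1+o(1)$, and it changes each sample ball by $o(1)$ in measure. Thus
$$|\ell_xw|=o(1),\qquad|\ell_x(aw)|\le o(1)\|a\|_{L^2(B(x,2\rho))}.$$
Subtract from $a$ its mean on $B(x,2\rho)$ and use Poincaré's inequality. This gives
$$|\mathcal C_x|\le o(1)\int_{B(x,2\rho)}(|\nabla a|^2+z^2).$$
By the upper bound in (A3), $\int|\mathcal C_x|\,d\mu\le o(1)(\|\nabla a\|^2+\|z\|^2)$. We have proved (7) on $T$, with $S_T$ in place of $S_w$.

*Step 4: gluing.* Let $\zeta(t)$ be a cutoff equal to $1$ for $|t|\le1/2$ and to $0$ for $|t|\ge1$. On $T$, replace $(a,z)$ by $(a+(1-\zeta)z/w,\ \zeta z)$. Outside $T$, use $(\psi/w,0)$. Together with (9), this proves (7).

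Finally, if $g=0$, the same expansion on $\Omega$ gives $S_w(aw)=\int w^2|\nabla a|^2+\int\mathcal C_x\,d\mu$ for any $a$, with $z=0$ in $\mathcal C_x$. Subtracting means gives $|\mathcal C_x|\le C\int_{B(x,\rho)}|\nabla a|^2$, and (8) follows. ∎

### 6.3 The scalar solution

**Lemma 3.** *The scalar loss has a critical point $u_*$ with $\|u_*-\bar u\|_{C^1}\le C(1/R+\nu)$.*

*Proof.* Let $f(s)=s-s/|s|_\tau$, so that $\phi''=f(\phi)$. We have $|\Delta t|\le C/R$ for $|t|\le R/2$. Since $\phi$ is odd, $|\ell_{x_i}\bar u|\le C(1/R+\nu)$. Hence $S_{\bar u}(\bar u,\cdot)=\langle g,\cdot\rangle$ with $\|g\|_\infty\le C(1/R+\nu)$.

Half the Hessian at $\bar u$ is $\mathcal H(\psi)=S_{\bar u}(\psi)+\int\bar u^2\psi^2/|\bar u|_\tau^3$. By (7) with $w=\bar u$, and by (5), $\mathcal H(\psi)\ge c\|\psi\|_{H^1}^2$ for small $\eta$.

Let $\psi=\mathcal Gg_1$ denote the solution of $\mathcal H(\psi,\cdot)=\langle g_1,\cdot\rangle$. For the weight $\vartheta=e^{-\alpha|x-x_0|}$ with $0<\alpha\le1$,
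$$\mathcal H(\vartheta\psi)=\mathcal H(\psi,\vartheta^2\psi)+O(\alpha)\|\vartheta\psi\|^2 .$$
A small fixed $\alpha$ gives $\|\vartheta\psi\|\le C\|\vartheta g_1\|\le C\|g_1\|_\infty$, uniformly in $x_0$. In particular all ball averages of $\psi$ are bounded by $C\|g_1\|_\infty$. By (A3), so is the data term in the equation for $\psi$. Local elliptic estimates now yield $\|\mathcal Gg_1\|_{C^1}\le C\|g_1\|_\infty$.

The function $\bar u+\psi$ is critical if
$$\psi=-\mathcal G\big(g+f(\bar u+\psi)-f(\bar u)-f'(\bar u)\psi\big).$$
Since $f''$ is bounded, the right side is a contraction on a $C^1$ ball of radius $C(1/R+\nu)$. ∎

*Proof of (iii).* The graph statement follows from Lemma 3 and the implicit function theorem.

Let $v=b-|u_*|$. Then $v\ge c$ on $\overline T$. Outside $T$ we have $\Delta v=c_1(v)v$, where $c_1(v)=-f(b-v)/v\ge c$. The maximum principle gives $v\ge0$. Since $f$ is convex on $(0,\infty)$ and $f'(b)=b^2$, we get $b^2-Cv\le c_1(v)\le b^2$.

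For a lower bound, compare $v$ with a small multiple of the decaying fundamental solution of $b^2-\Delta$, with pole at any point of $\Sigma$. Its normal derivative on $\partial\Omega$ is nonpositive, by convexity of $\Omega$.

For an upper bound, $e^{Lv}-1$ is a bounded subsolution of $b^2-\Delta$ when $L$ is a large constant, because $x/(1-e^{-x})\ge1+x/2$. After reflection, compare it with the radial solution on $B(x,|t(x)|-1)$.

The two comparisons give $c|t|^{-d}e^{-b|t|}\le v\le C|t|^de^{-b|t|}$ outside $T$. Taking logarithms proves (iii). ∎

### 6.4 The landscape inequality

Let $u\in H^1(\Omega;\mathbb R^k)$. Write $m=|u|_\tau$, $m_*=|u_*|_\tau$, $S_*=S_{u_*}$ and $E=\mathcal F(u)-\mathcal F(u_*)$. For small $\eta$ we have $|u_*|\le1$. By (3),
$$E=S_*(u)+\int(m-m_*)^2/m_* .$$

Apply Lemma 2 with $w=u_*$ to each component, obtaining $u=au_*+z$. Where $|t|>1/2$ we have $|u_*|\ge c$, and so
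$$\big|1-|a|\big|\le C\big||u|-|u_*|\big|+C|z|\le C|m-m_*|+C|z| .$$
Using (7), and (5) for the function $1-|a|$, we obtain
$$\|\nabla a\|^2+\|z\|_{H^1}^2+\|1-|a|\|^2\le CE.\tag{11}$$
Thus $E\ge0$, with equality exactly when $u=eu_*$ for a unit vector $e$. Poincaré's inequality on the box gives the rest of (i).

For (ii), let $\hat a=a/\max(1,|a|)$, and let $v_1,\dots,v_k$ be the columns of the matrix $u_*(I-\hat a\otimes\hat a)$. Put $\varpi=1/m_*-1/m$, so that $|\varpi|\le1/\tau$ and $S_u(\psi)=S_*(\psi)+\int\varpi\psi^2$. Since $S_*(u_*,\cdot)=0$, formula (2) gives
$$\begin{aligned}\tfrac12\sum_jD^2\mathcal F(u)[v_j,v_j]={}&(k-1)\int\varpi u_*^2+S_*(u_*\,\hat a\otimes\hat a)\\&+\int\varpi u_*^2(1-|\hat a|^2)^2+\int\frac{u_*^2\,|u-(\hat a\cdot u)\hat a|^2}{m^3}.\end{aligned}$$

We have the pointwise bounds
$$|\nabla(\hat a\otimes\hat a)|\le2|\nabla a|,\qquad 1-|\hat a|^2\le2\big|1-|a|\big|,\qquad|u-(\hat a\cdot u)\hat a|\le2\big|1-|a|\big|+|z| .$$
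By (8) and (11), the last three terms therefore sum to at most $C_1E$, with $C_1$ independent of $k$.

For the first term, use $\varpi(m^2-m_*^2)=(m-m_*)^2(1/m+1/m_*)$ to get
$$\int\varpi u_*^2=S_u(u)-S_*(u)-\int\varpi(m^2-m_*^2)\le S_u(u)-E .$$
Finally, $\sum_j\|v_j\|^2\le k|\Omega|$. Altogether,
$$-\tfrac12k|\Omega|\beta(u)\le(k-1)S_u(u)-(k-1-C_1)E .$$
Since $2S_u(u)=D\mathcal F(u)[u]$, this implies (4) for $k\ge k_0=2C_1+2$. ∎

## 7. Three channels: proof of Theorem 2

Constants $C$ now depend on $\Omega,\Sigma,\epsilon,k$, and constants $C_M$ also on $M$. The symbol $o(1)$ denotes quantities that can be made arbitrarily small by choosing first $M$ large and then $\eta$ small. Write $\ell_i=\ell_{x_i}$ and $\mathbf 1_j=\mathbf 1_{D_j}$.

The Voronoi cells $\Sigma_i\subset\Sigma$ of the net satisfy $|\Sigma_i|\le Ch^{d-1}\le C/n$. The trace and Poincaré inequalities on balls of radius $2r$, together with (1), give
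$$\int_\Sigma|\psi(y)-\ell_y\psi|^2dy+M^2\sum_i\int_{\Sigma_i}|\ell_y\psi-\ell_i\psi|^2dy\le Cr\int_{|t|<2r}|\nabla\psi|^2.\tag{12}$$

### 7.1 Reduction to a quadratic data term

For $j\ne i$ and small $r$, the reach inequality gives $|x_i+r\mathbf n(x_i)-x_j|^2\ge r^2+h^2/2$. So each sample ball contains a ball of radius $r/C_M$ that meets no other sample ball. Hence there are bumps $\omega_i$ with disjoint supports such that
$$\ell_j\omega_i=\delta_{ij},\qquad\mathcal A(\omega_i)\le C_Mr^{d-2}.\tag{13}$$

Let $u$ be a local minimizer for $p=1$, with any number of channels. Comparison with $(1-s)u$ gives $\mathcal A(u)\le\int|u|$, so $\mathcal A(u)\le|\Omega|$.

Suppose $\ell_iu\neq0$, and move in the direction $-\omega_i\,\ell_iu/|\ell_iu|$. The data term decreases at rate $\lambda/n\ge\lambda r^{d-1}/C_M$. The rest of the loss increases at rate at most $C_Mr^{d/2-1}$. The assumed bound on $\lambda$, with a large enough constant, makes this impossible.

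So all local minimizers lie in the subspace $\{\ell_iu=0\text{ for all }i\}$. It therefore suffices to treat $p=2$ and $\lambda\in[1/h,\infty]$, where $\lambda=\infty$ means restriction to this subspace.

### 7.2 The Green operator

Define the self-adjoint operator $K$ on $L^2(\Omega)$ by $Q(Kg,\cdot)=\langle g,\cdot\rangle$. Define $K_0$ in the same way from $\mathcal A$ on $H_\Sigma=\{\psi\in H^1:\psi|_\Sigma=0\}$. Then $U=K_01$.

We use standard elliptic facts. The operator $K_0$ has a symmetric integrable kernel, positive on each $D_j\times D_j$ and zero elsewhere. It maps $L^2$ to $H^2(D_j)$ and $L^{d+1}$ to $C^1(\overline{D_j})$. Also $U\le1$, and $U\asymp|t|$ by Hopf's lemma.

**Lemma 4.** *We have $\|K-K_0\|_{L^2\to L^2}\le Cr$. For $j\ne l$,*
$$\langle\mathbf 1_j,K\mathbf 1_l\rangle=-r\,(J_{jl}+o(1)).$$
*The numbers $J_{jl}$ depend only on $\Omega,\Sigma,\epsilon$. They are positive if $D_j$ and $D_l$ are adjacent, and zero otherwise.*

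*Proof.* Let $u_0=K_0g$ and $\sigma=\sigma_g=\epsilon(\partial_tu_0|_{t=0^+}-\partial_tu_0|_{t=0^-})$. Green's formula reads $\langle g,\psi\rangle=\mathcal A(u_0,\psi)+\int_\Sigma\sigma\psi$. Substitute $\psi=u_0+z$ into $\langle g,Kg\rangle=\max_\psi(2\langle g,\psi\rangle-Q(\psi))$. This gives
$$\langle g,(K-K_0)g\rangle=\max_z\Phi(z),\qquad\Phi(z)=2\int_\Sigma\sigma z-\mathcal A(z)-\mathcal D(u_0+z).$$

*The norm bound.* By $H^2$ regularity,
$$\|\sigma\|_{L^2(\Sigma)}\le C\|g\|,\qquad\int_{|t|<2r}(|\nabla u_0|^2+r^{-2}u_0^2)\le Cr\|g\|^2 .$$
Take $z=-\zeta u_0$, where the cutoff $\zeta$ equals $1$ for $|t|\le r$ and $0$ for $|t|\ge2r$. This gives $\max\Phi\ge-Cr\|g\|^2$. Conversely, (12) and $1/\lambda\le r$ give
$$\|z\|^2_{L^2(\Sigma)}\le Cr\big(\mathcal A(z)+\mathcal D(u_0+z)+r\|g\|^2\big).$$
By Young's inequality, $\max\Phi\le Cr\|g\|^2$.

*The boundary layer.* Now let $g$ be constant on each $D_j$, with $|g|\le1$. Then $u_0$ is smooth up to $\Sigma$ from both sides, and
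$$u_0=a_0(y)t+\frac{\sigma(y)}{2\epsilon}|t|+O(t^2)$$
for a smooth function $a_0$.

Let $Z,Z'$ be independent copies of one coordinate of a uniform point in the unit ball. Let $\kappa$ be the density of $rZ$, and put $\gamma_d=\frac12\mathbb E|Z-Z'|>0$. Define
$$q(t)=\tfrac12\big(\mathbb E|t-rZ|-|t|\big),\qquad z_1=\epsilon^{-1}\sigma(y)q(t),\qquad c_i=\int_{\Sigma_i}\sigma .$$
The function $q$ is supported in $[-r,r]$ and satisfies $q''=\kappa-\delta_0$. Hence $\int q'^2=r(\mathbb E|Z|-\gamma_d)$. On the $i$th ball, $t=(x-x_i)\cdot\mathbf n(x_i)+O(r^2)$. Therefore
$$\ell_iu_0=\frac{r\,\mathbb E|Z|}{2\epsilon}\sigma(x_i)+O(r^2),\qquad\ell_i(u_0+z_1)=\frac{\gamma_dr}\epsilon\sigma(x_i)+O(r^2),\tag{14}$$
and
$$\Phi_0:=\mathcal A(z_1)-2\sum_ic_i\ell_iu_0=-\frac{\gamma_dr}\epsilon\int_\Sigma\sigma^2+O(r^2).$$

We claim that, for all $z\in H^1$,
$$\int_\Sigma\sigma z-\sum_ic_i\ell_iz=\mathcal A(z_1,z)+O\big(r+\sqrt r/M\big)\mathcal A(z)^{1/2}.\tag{15}$$
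By (12), the sum can be replaced by $\int_\Sigma\sigma\,\ell_yz\,dy$. For $x=(y,t)$ with $|t|<r$, and $y'\in\Sigma$, we have $|x-y'|^2=t^2+(1+O(r))|y-y'|^2$. Consequently,
$$\frac1{|B_r|}\int_{\Sigma\cap B(x,r)}\sigma=\sigma(y)\kappa(t)+O(1).$$
Now use Fubini's theorem and $\int_{|t|<r}|z|\le Cr\mathcal A(z)^{1/2}$. Up to the stated error, the left side of (15) equals
$$\int_\Sigma\sigma\Big(z(y,0)-\int\kappa z\,dt\Big)dy=\int_\Sigma\sigma\int q'\,\partial_tz\,dt\,dy .$$
This is $\mathcal A(z_1,z)+O(r)\mathcal A(z)^{1/2}$, which proves (15).

*The expansion.* With $\psi=u_0+z$, (15) gives
$$\Phi(z)=\Phi_0-\mathcal A(z-z_1)+\Big[2\sum_ic_i\ell_i\psi-\mathcal D(\psi)\Big]+O\big(r+\sqrt r/M\big)\mathcal A(z)^{1/2}.$$
The bracket is at most $\frac n\lambda\sum c_i^2\le Cr/M$. Also $\mathcal A(z)^{1/2}\le\mathcal A(z-z_1)^{1/2}+C\sqrt r$. Thus $\max\Phi\le\Phi_0+o(1)r$.

For the reverse bound, extend $\sigma$ smoothly to $\overline\Omega$ and take $z=z_1-\gamma_dr\sigma/\epsilon-\sum_i\delta_i\omega_i$. By (14), we can choose $\delta_i=O(r^2)$ so that every $\ell_i\psi$ vanishes. The bracket is then zero, and (13) gives $\mathcal A(z-z_1)\le C_Mr^2$. Thus $\max\Phi=\Phi_0+o(1)r$.

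Polarization proves the lemma with $J_{jl}=\gamma_d\epsilon^{-1}\int_\Sigma\sigma_{\mathbf 1_j}\sigma_{\mathbf 1_l}$. By Hopf's lemma, $\sigma_{\mathbf 1_j}$ is positive on $\Sigma\cap\partial D_j$. It vanishes on the rest of $\Sigma$. ∎

### 7.3 Local minimizers

Let $u$ be a local minimizer and $m=|u|_\tau$. Write $u=|u|\theta$ with a measurable unit field $\theta$. Put $s=u/m$ if $\tau>0$, and $s=\theta$ if $\tau=0$. We claim that
$$Ks=u=ms,\qquad\langle\xi,K\xi\rangle\le\int m|\xi|^2\quad\text{for all bounded }\xi\text{ with }\xi\cdot\theta=0.\tag{16}$$

If $\tau>0$, the first identity is criticality. Let $v=K\xi$, and let $v^\perp$ be its component orthogonal to $\theta$. By (2), $\int|v^\perp|^2/m\le Q(v)=\langle\xi,v^\perp\rangle$. The Cauchy–Schwarz inequality then gives (16).

If $\tau=0$, we have $\mathcal F(v)\le Q(v)-2\langle\theta',v\rangle+|\Omega|$ for every unit field $\theta'$, with equality at $(v,\theta')=(u,\theta)$. So $u=K\theta$. Taking $v=K\theta'$ shows that $\theta$ locally maximizes $\langle\theta',K\theta'\rangle$. Expanding along $\theta'=(\theta+\varepsilon\xi)/|\theta+\varepsilon\xi|$ gives (16).

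*Step 1: $s$ is nearly constant on each $D_j$.* Sum (16) over the columns $\xi$ of $I-\theta\otimes\theta$. Use $\int m\le\langle s,Ks\rangle+\tau|\Omega|$, and replace $K$ by $K_0$. With $c=s(x)\cdot s(x')$, we obtain
$$\iint K_0(x,x')\big[k-2+(\theta(x)\cdot\theta(x'))^2-(k-1)c\big]\,dx\,dx'\le C(r+\tau).$$
The bracket is at least $(1-c)(k-2-c)$. Since $k\ge3$, it is at least $(1-c)^2$.

The kernel is positive on $D_j\times D_j$, so $\iint_{D_j\times D_j}(1-c)=o(1)$. This says that the mean of $s$ over $D_j$ has length $1-o(1)$. Since $|s|\le1$, there are unit vectors $e_j$ with $\|s-\sum_je_j\mathbf 1_j\|=o(1)$.

*Step 2: neighboring constants are opposite.* Let $D_j$ and $D_l$ meet along a component of $\Sigma$. Let $G$ be the region enclosed by that component, labelled so that $D_j\subset G$. No other adjacent pair is separated by $G$. Define
$$\mathcal B(f,f')=\langle\mathbf 1_Gf,K\mathbf 1_{\Omega\setminus G}f'\rangle .$$
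The corresponding expression for $K_0$ vanishes. Suppose $f$ and $f'$ are bounded in $L^2$, and within $o(1)$ of $\sum f_i\mathbf 1_i$ and $\sum f_i'\mathbf 1_i$. Then Lemma 4 gives
$$\mathcal B(f,f')=-r\,(J_{jl}f_jf_l'+o(1)).\tag{17}$$

Let $\mathcal N=\{f\in L^2:Kf=mf\}$. It contains the components $s^1,\dots,s^k$ of $s$. On $\mathcal N$ we have
$$\mathcal B(f,f')=\int_Gmff'-\langle\mathbf 1_Gf,K\mathbf 1_Gf'\rangle,$$
which is symmetric. By (17), the matrix $e_j\otimes e_l$ is symmetric up to $o(1)$. Hence $e_j=\pm e_l+o(1)$.

Now apply (16) to the field $\xi$ whose $a$th component is $-\mathbf 1_Gs^{a'}$, whose $a'$th component is $\mathbf 1_Gs^a$, and whose other components vanish. This gives $\mathcal B(s^a,s^a)+\mathcal B(s^{a'},s^{a'})\ge0$. Summing over pairs $a\neq a'$ and using (17), we get $e_j\cdot e_l\le o(1)$. So $e_j=-e_l+o(1)$.

The adjacency graph is connected. Thus $\|s-e\chi\|=o(1)$ for some unit vector $e$. Since $u=Ks$ and $K_0\chi=\chi U$, this proves (i).

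*Step 3: $\dim\mathcal N=1$.* Assume now that $r^2\le\eta\tau^{d+1}$. Define $\mathsf Pf=K_0f/U$. This operator is bounded from $L^{d+1}$ to $L^\infty$. It is also bounded from $L^2$ to each $H^1(D_j)$, by $H^2$ regularity and the formula $\psi(y,t)/t=\int_0^1\partial_t\psi(y,\varsigma t)\,d\varsigma$ for $\psi\in H_\Sigma$. Hence $\mathsf P$ is compact on $L^2$ and bounded into $L^{2(d+1)/(d-1)}$.

The identity
$$\langle f,U(f-\mathsf Pf)\rangle=\tfrac12\iint K_0(x,x')(f(x)-f(x'))^2$$
shows that the fixed points of $\mathsf P$ are the combinations of the $\mathbf 1_j$. By the Fredholm alternative,
$$\operatorname{dist}\big(f,\operatorname{span}\{\mathbf 1_j\}\big)\le C\|f-\mathsf Pf\|.\tag{18}$$

Write $u=U\,\mathsf Ps+u'$, where $u'=(K-K_0)s$ and $\|u'\|\le Cr$. By Step 2, $\mathsf Ps=e\chi+o(1)$ uniformly. So $U/m\to1$ in measure. Where $|u'|\le U/4$ we have $U/m\le2$. On the remaining set, whose measure is $o(1)$,
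$$\int(U/m)^{d+1}\le16\,\tau^{-d-1}\|u'\|^2=o(1).$$
It follows that $\|U/m-1\|_{L^{d+1}}=o(1)$.

Let $f\in\mathcal N$ with $\|f\|=1$. Then
$$f-\mathsf Pf=(U/m-1)\,\mathsf Pf+(K-K_0)f/m .$$
This is $o(1)$ in $L^2$, by Hölder's inequality and $r/\tau=o(1)$. By (18), $f=\sum_jf_j\mathbf 1_j+o(1)$.

The symmetry of $\mathcal B(f,s\cdot e)$ and (17) give $f_j=-f_l+o(1)$ for adjacent pairs. So every unit vector of $\mathcal N$ is within $o(1)$ of the line $\mathbb R\chi$. In particular none is orthogonal to $\chi$, and $\dim\mathcal N=1$.

*Step 4: global optimality.* The components of $s$ are now proportional. So $u=eu_*$ for a scalar function $u_*$ and a possibly different unit vector $e$. Variations orthogonal to $e$ in (2) give $S_u\ge0$. By (3), $u$ is optimal among functions with any number of channels.

If $v$ is also optimal, then $|v|=|u|$, and each component $\psi$ of $v$ lies in the kernel of $S_u$. The latter means $\psi/m\in\mathcal N$, so $\psi\in\mathbb Ru_*$. Hence $v$ is a unit vector times $u_*$. This proves (ii). ∎

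## 8. One and two channels: proof of Theorem 3

Fix $M$. It suffices to prove the claims eventually along every admissible sequence with $r,\tau\to0$. On $H_\Sigma^k$ define $\mathcal F_0(u)=\int\epsilon|\nabla u|^2+(1-|u|)^2$. We use three facts.

First, a sequence with bounded loss has a weakly convergent subsequence in $H^1$. Its limit $u$ lies in $H_\Sigma^k$, by (12) and $\lambda\to\infty$. It satisfies $\mathcal F_0(u)\le\liminf\mathcal F$.

Second, every $u\in H_\Sigma^k$ is a strong limit of functions that vanish on the sample balls. Their losses converge to $\mathcal F_0(u)$.

Third, Picone's identity and density give, for $u=Uv\in H_\Sigma^k$,
$$\mathcal F_0(u)-\mathcal F_0(U)=\int\epsilon U^2|\nabla v|^2+U(1-|v|)^2.\tag{19}$$

*Proof of (i).* By (19), the scalar minimizers of $\mathcal F_0$ are the $2^N$ functions $\sum_j\pm U\mathbf 1_j$. Surround them by disjoint closed $L^2$ balls, and minimize $\mathcal F$ in each ball. By the first two facts, these minimizers converge to the centers. So they are eventually local minimizers. By Theorem 2(ii), at most two of them are global. ∎

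*Proof of (ii).* Let $D$ be the solid torus and $\vartheta$ the angle of revolution. Choose a rotation-invariant $\zeta\in C_c^\infty(D)$ with $\zeta\ge0$ and $\int\zeta=1$. Identify $\mathbb R^2$ with $\mathbb C$ and define
$$\deg u=\int\zeta\,(u^1\partial_\vartheta u^2-u^2\partial_\vartheta u^1).$$
This functional is sequentially weakly continuous on $H^1$, and it vanishes on functions of the form $eu_*$.

It takes integer values on $H^1_{\rm loc}(D;S^1)$. Indeed, such maps have $H^1$ phases on smooth simply connected subdomains (Bethuel & Zheng, 1988). They are therefore of the form $e^{i(j\vartheta+\varphi)}$ with $j\in\mathbb Z$ and $\varphi\in H^1_{\rm loc}(D)$, and the functional equals $j$.

As $\epsilon\to0$, $U\to1$ locally uniformly in $D$. Let $u_1=Ue^{i\vartheta}$ in $D$ and $u_1=U$ elsewhere. By (19), $\mathcal F_0(u_1)\le\mathcal F_0(U)+C_0\epsilon$, with $C_0$ independent of $\epsilon$. Also $\deg u_1\to1$.

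We claim that for small $\epsilon$, no $u\in H_\Sigma^2$ has both $\deg u=1/2$ and $\mathcal F_0(u)\le\mathcal F_0(u_1)$. Otherwise, along a sequence $\epsilon\to0$, (19) would bound $v=u/U$ in $H^1_{\rm loc}(D)$ and force $|v|\to1$. A weak limit would be an $S^1$-valued map with $\deg v=1/2$, which is impossible.

Fix such an $\epsilon$, with $\deg u_1>1/2$. Minimize $\mathcal F$ over the weakly sequentially closed set $\{\deg\ge1/2\}$. By the first two facts, every weak limit $u$ of these minimizers lies in $H_\Sigma^2$, with $\mathcal F_0(u)\le\mathcal F_0(u_1)$ and $\deg u\ge1/2$. By the claim, $\deg u>1/2$.

The minimizers therefore eventually lie in the open set $\{\deg>1/2\}$, and so are local minimizers of $\mathcal F$. They are spurious, because by Theorem 2(ii) every global minimizer has $\deg=0$. ∎
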